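# A Simpler Policy and a Short Regret Proof for Decentralized Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized asynchronous multi-player bandit, $M$ players share $K$ arms, enter and leave on an arbitrary fixed schedule, and have neither messages nor a common clock. Suppose that collisions are observed, the horizon $T$ is known, and at most $m\le K/2$ players are active at once. Fan, Zhao, Li and Wang (2025) bounded the regret achievable in this model using their algorithm ACE. We give a short, self-contained proof of that bound, under the same hypotheses and for all parameter values, by replacing ACE with a simpler policy. Its regret is at most
$$24KM\ln T/\Delta^2+30\,m^{3/2}M\sqrt{T\ln T}+57\,m^2KM\ln T,$$
where $\Delta>0$ is the smallest gap among the best $m+1$ means. Each term is smaller than its counterpart for ACE, the first by a factor of order $m$. The proof consists of two union bounds and a counting argument. It concerns the new policy and is not a new analysis of ACE itself.

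## 1 Introduction

Multi-player multi-armed bandits model devices that share channels of unknown quality. Each player pulls one arm per step, and players who pull the same arm collide and earn nothing. When everyone starts together, deliberate collisions can carry messages (Boursier and Perchet, 2019). Such protocols depend on a common clock, which devices that switch on and off independently may lack.

Several papers allow the population to change, at the price of an additional assumption. Rosenski et al. (2016) use a shared clock. Hanawal and Darak (2018) use either a shared clock or the ability to sense an arm without pulling it. Boursier and Perchet (2019) allow arrivals but no departures. Appendix A discusses these works and the ideas we take from them.

Fan et al. (2025) need none of these assumptions. Their main theorem states that, with at most $m\le K/2$ players active at once, ACE has regret
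$$R(T)\le \frac{576e\,mKM\log T}{\Delta^2}+96\,m^{3/2}M\sqrt{T\ln T}+7704\,m^2KM\ln T+(4emKM)^2. \tag{1}$$
We know of no other proof that (1) is achievable in this model. An ACE player maintains a set of arms that she believes to be occupied. She updates it with two sliding-window tests per arm, paired pulls, random probes and a correction mode. The analysis must bound the time during which this set is wrong, and must follow the chain of releases that one departure can set off.

### 1.1 Our Contribution

We prove (1) with a policy, **Wait–Scan–Hold (WSH)**, in which a player keeps no record of the other players. It meets the two difficulties of the model as follows.

1. **There is no common clock.** A player looks for a free arm by scanning her own ranking from the top. Before each scan she waits for as long as a full scan takes. Any other player can therefore obstruct the scan on at most one arm, and the pigeonhole principle ends the scan at a position no larger than the number of active players.
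2. **Departures are unannounced.** Nobody tries to detect them. Every arm is given up after at most $L$ steps, so a departure affects only the cycles in progress when it occurs. There is no chain of releases to analyze.

**Scope.** Fan et al. state (1) for ACE. We establish it for WSH with the same inputs, feedback, assumption, gap and regret, and with no further restriction on the parameters. The achievability result is thus recovered in full, and improved. We make no claim about the regret of ACE itself. The only external result we use is Hoeffding's inequality.

## 2 Preliminaries

There are $T\ge2$ steps, arms $[K]=\{1,\dots,K\}$ and players $[M]$. Player $j$ is active at the steps $T^j_{\rm start}\le t\le T^j_{\rm end}$. These intervals are arbitrary, fixed in advance and unknown to the players. Let $m_t$ be the number of players active at step $t$.

At each step, every active player pulls one arm and observes whether she collided. If she is alone on arm $k$, she receives and observes a fresh reward $r^j(t)\in[0,1]$, drawn from a fixed distribution with mean $\mu_k$. Otherwise $r^j(t)=0$. A player may use private randomness and her own history, but she does not know the global time. The means are unknown, and for the analysis we label the arms so that $\mu_1>\dots>\mu_K$. The regret is
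$$R(T):=\sum_{t\le T}\sum_{k\le m_t}\mu_k-\mathbb E\Big[\sum_{t\le T}\ \sum_{j\text{ active at }t}r^j(t)\Big].$$

**Assumption 1.** There is an integer $m\ge 1$ with $m_t\le m\le K/2$ for all $t$.

As in ACE, the inputs are $T$, $K$ and $m$. Corollary 1 removes the need to know $m$. The gap $\Delta:=\min_{k\le m}(\mu_k-\mu_{k+1})$ is unknown to the players.

We use Hoeffding's (1963) inequality in the following form. The average of $n$ i.i.d. variables in $[0,1]$ differs from their mean by more than $x$ with probability at most $2e^{-2nx^2}$.

## 3 Algorithm

### 3.1 Notations

Set
$$w:=\lceil 8m\ln T\rceil,\qquad H:=2mw,\qquad L:=\lceil\sqrt{wT}\,\rceil .$$
Each player keeps the number $N_k$ of rewards she has recorded for arm $k$, and their average $\hat\mu_k$. Her index for arm $k$ is
$$U_k:=\hat\mu_k+\sqrt{\ln T/N_k},$$
with $U_k:=\infty$ when $N_k=0$. We omit the player's name from this notation.

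> **Algorithm 1: WSH (for one player)**
>
> **Input:** $T,K,m$. Set $N_k=0$ for all $k$, and repeat the following *cycle* while active.
>
> 1. **Sort.** List the arms as $a_1,\dots,a_K$ by nonincreasing index. In this cycle, a *random pull* is a pull of a fresh uniform element of $\{a_1,\dots,a_{2m}\}$.
> 2. **Wait.** Make $mw$ random pulls and ignore the feedback.
> 3. **Scan.** For $r=1,\dots,m$, run *block* $r$, which consists of $w$ random pulls. As soon as block $r$ contains a collision-free pull of $a_r$, set $k\leftarrow a_r$ and go to line 4. If this happens in no block, start a new cycle.
> 4. **Hold.** Set $n\leftarrow N_k$. Pull $k$ at every step and record the reward of each collision-free pull. Stop when $N_k=2n+H$ or after $L$ steps, whichever comes first.

### 3.2 Exploration Phase

Lines 2 and 3 form the exploration phase, which lasts at most $H$ steps and records no rewards. Since $K\ge 2m$, random pulls are well defined, and each one lands on any given arm with probability at most $1/(2m)$. We say that block $r$ *fails* if all its $w$ steps pass without a collision-free pull of $a_r$.

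### 3.3 Exploitation Phase

A player executing line 4 *holds* arm $k$, and her pulls there are *held pulls*. The first stopping rule makes her reconsider a poorly sampled arm early. The second limits the cost of an unnoticed departure.

## 4 Theoretical Analysis

**Theorem 1.** *Under Assumption 1, if every player runs Algorithm 1, then*
$$R(T)\le \frac{24KM\ln T}{\Delta^2}+30\,m^{3/2}M\sqrt{T\ln T}+57\,m^2KM\ln T .$$
*In particular, $R(T)$ satisfies (1).*

For $T=2$ the claim follows from $R(T)\le 2m$, so assume $T\ge3$.

We first decompose the regret. Call a pull at step $t$ *wasted* if it collides or if its arm is greater than $m_t$. Summing over all players and steps, let

- $W$ be the number of wasted pulls;
- $S$ be the number of random pulls;
- $B$ be the number of collision-free held pulls that are wasted.

**Lemma 1.** *We have $R(T)\le\mathbb E[W]$, and always $W\le\min\{mT,\ 2S+B\}$.*

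*Proof.* The pulls at step $t$ that are not wasted lie on distinct arms of $[m_t]$, and each earns its arm's mean in expectation. The remaining arms of $[m_t]$ are as numerous as the wasted pulls, and each has mean at most $1$. Hence $R(T)\le\mathbb E[W]$. There are at most $mT$ pulls in all.

Two players never hold the same arm at the same step. Indeed, consider the first step $t$ at which two players hold the same arm $k$. Both pulled $k$ at step $t-1$, and so they collided. Neither can have completed a scan with that pull, so both already held $k$ at step $t-1$, a contradiction.

Every held pull that collides therefore shares its step and its arm with a random pull, and distinct held pulls give distinct random pulls. So at most $S$ held pulls collide. Every other wasted pull is counted by $S$ or by $B$. ∎

Call block $r$ of a scan *unlucky* if it fails although nobody holds $a_r$ at any of its steps. Let $\mathcal E$ be the event that no block is unlucky and that $|\hat\mu_k-\mu_k|\le\sqrt{\ln T/N_k}$ for every player and arm whenever $N_k\ge1$.

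**Lemma 2.** $\Pr[\overline{\mathcal E}]\le 3KM/T$.

*Proof.* Whether a reward is recorded is decided before it is drawn. The rewards that one player records for one arm thus form an initial segment of an i.i.d. sequence. By Hoeffding's inequality and a union bound over players, arms and sample sizes, the confidence condition is violated with probability at most $MKT\cdot 2T^{-2}$.

Now fix a step of block $r$ of some player, and condition on the entire past. The past determines who holds which arm at this step. Suppose that nobody holds $a_r$. The player pulls $a_r$ with probability $1/(2m)$. Independently, each of the at most $m-1$ other players pulls it with probability at most $1/(2m)$. She therefore pulls $a_r$ without collision with probability at least
$$\frac1{2m}\Big(1-\frac{m-1}{2m}\Big)\ge\frac1{4m}.$$
Conditioning step by step, a given player starts an unlucky block at a given step with probability at most $(1-\frac1{4m})^w\le T^{-2}$. A union bound over players and starting steps contributes $M/T$. ∎

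The rest of the argument is deterministic. The next lemma is its main step.

**Lemma 3.** *On $\mathcal E$, a scan that starts at step $s$ selects an arm $a_r$ with $r\le m_s$, unless the player leaves first.*

*Proof.* Suppose that blocks $1,\dots,m_s$ all fail. They lie in the interval $I=[s,s+mw-1]$. None of them is unlucky, so each of the $m_s$ arms $a_1,\dots,a_{m_s}$ is held by another player at some step of $I$.

Every hold is immediately preceded by more than $mw$ steps in which its player is active and holds nothing. Since $I$ has only $mw$ steps, a player who holds an arm during $I$ was already active at step $s$, and she holds no second arm during $I$. This gives $m_s$ players active at step $s$ besides the one scanning, a contradiction. ∎

Call a cycle *mistaken* if its scan starts at step $s$ and selects an arm $k>m_s$. Put
$$Q:=8\ln T/\Delta^2+H.$$

**Lemma 4.** *On $\mathcal E$, for each player and each arm $k$, her mistaken cycles on $k$ contain at most $Q$ collision-free held pulls in total.*

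*Proof.* Consider one such cycle, with scan starting at step $s$. By Lemma 3, the set $\{a_1,\dots,a_{m_s}\}$ contains $k\notin[m_s]$, so it omits some $i\in[m_s]$. When the list was sorted,
$$U_k\ge U_i\ge\mu_i\ge\mu_{m_s}\ge\mu_{m_s+1}+\Delta\ge\mu_k+\Delta. \tag{2}$$
Let $n$ be the value of $N_k$ at that time, which is also its value when the hold begins. If $n\ge1$, then $U_k\le\mu_k+2\sqrt{\ln T/n}$. Hence $n\le4\ln T/\Delta^2$, and this is also true if $n=0$. So $N_k\le 2n+H\le Q$ throughout the hold. Each collision-free held pull of $k$ increases $N_k$ by one, and $N_k$ is never reset. The claim follows. ∎

**Lemma 5.** *On $\mathcal E$,*
$$B\le M(KQ+mL)\qquad\text{and}\qquad S\le M(KQ+2mL+HT/L).$$

*Proof.* By Lemma 4, mistaken cycles contribute at most $MKQ$ to $B$. Consider any other pull counted by $B$, made on arm $k$ at step $t$ after a scan that started at step $s$. Then $m_t<k\le m_s$, so some player left between $s$ and $t$, and the cycle contains one of the $M$ steps $T^{j}_{\rm end}$. Each step belongs to at most $m$ cycles, one per active player. There are thus at most $mM$ such cycles, each with at most $L$ held pulls. This proves the bound on $B$.

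For $S$, fix a player. By Lemma 3, each of her cycles except the last ends with a completed hold. That hold is of at least one of the following kinds.

- *It lasts $L$ steps.* There are at most $T/L$ such holds.
- *It reaches $N_k=2n+H$ on an arm $k>m$.* The cycle is then mistaken and contains at least $H$ collision-free held pulls. By Lemma 4, there are at most $Q/H$ such holds per arm.
- *It reaches $N_k=2n+H$ on an arm $k\le m$.* It records $n+H$ rewards in at most $L$ steps, so it ends with $N_k\le2L$. It also raises $N_k$ by at least $H$, so there are at most $2L/H$ such holds per arm.

Each cycle contains at most $H$ random pulls. Her number of random pulls is therefore at most
$$H+HT/L+(K-m)Q+2mL.$$
Use $H\le mQ$ and sum over the players. ∎

*Proof of Theorem 1.* Lemmas 1, 2 and 5 give
$$R(T)\le M\big(3KQ+2HT/L+5mL\big)+3mKM .$$
Since $T\ge3$, we have $9\le w\le9m\ln T$, and in particular $\sqrt{wT}\ge5$. From $H=2mw$ and $\sqrt{wT}\le L\le\sqrt{wT}+1$ we get
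$$2HT/L+5mL\le 9m\sqrt{wT}+5m\le10m\sqrt{wT}\le30\,m^{3/2}\sqrt{T\ln T}.$$
Moreover,
$$3KQ\le 24K\ln T/\Delta^2+54\,m^2K\ln T,\qquad 3mKM\le3m^2KM\ln T.$$
Adding these bounds proves the theorem. ∎

The version for players who do not know $m$ follows at once.

**Corollary 1.** *Under Assumption 1, if every player runs Algorithm 1 with $\lfloor K/2\rfloor$ in place of $m$, then*
$$R(T)\le\frac{24KM\ln T}{\Delta^2}+11\,K^{3/2}M\sqrt{T\ln T}+15\,K^3M\ln T .$$

*Proof.* Assumption 1 also holds for $\lfloor K/2\rfloor$. The definition of $\Delta$ is used only in (2), through $\mu_{m_s}-\mu_{m_s+1}\ge\Delta$, and this remains true for the original $\Delta$. The proof of Theorem 1 therefore applies with $\lfloor K/2\rfloor$ in place of $m$ and with $\Delta$ unchanged. Finally, $30/2^{3/2}<11$ and $57/4<15$. ∎

This improves each term of the corresponding corollary of Fan et al., whose bound is
$$288eK^2M\log T/\Delta^2+34K^{3/2}M\sqrt{T\ln T}+1926K^3M\ln T+(3eK^2M)^2.$$

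## 5 Conclusion

Under Assumption 1, the regret bound of Fan et al. can be attained without tracking occupied arms or detecting departures. Waiting before each scan lets a player reach the top $m_s$ positions of her own list, however the other players' lists and clocks differ from hers. The usual optimism argument then handles learning, and a time limit on holding handles departures.

## Appendix A: Related Work

**Arrivals and departures.** The closest work is Fan et al. (2025). From it we take the model, the reduction of regret to a count of wasted pulls, and the use of $m\le K/2$ to keep explorers from obstructing one another. Random exploration is also used for robustness to newcomers by Boursier and Perchet (2019).

Claiming an arm after a collision-free pull is the Musical Chairs rule of Rosenski et al. (2016), whose dynamic algorithm restarts periodically on a shared clock. Scanning a ranked list from the top is the downward trekking of Hanawal and Darak (2018). Their clock-free algorithm also limits how long a player stays locked on an arm, but it requires sensing and a known lower bound on the gap. Chen et al. (2026) use local deadlines to recover from hidden departures in stable matching, where a contested arm accepts one of its proposers.

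**Other ingredients.** The optimistic index and geometrically growing runs on one arm go back to UCB1 and UCB2 of Auer et al. (2002). Choosing the available arm of highest index is the sleeping-bandit rule of Kleinberg et al. (2010). Initial waiting periods appear in radio-network protocols with asynchronous wake-up, such as that of Moscibroda and Wattenhofer (2005). What we add is a wait of one full scan length in every cycle, the pigeonhole argument of Lemma 3 that it makes possible, and the resulting count.
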